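# On the Completeness of Satisfaction-based Probabilistic Hoare Logic Relative to First-order Arithmetic

Claude

*Autonomous unpublished manuscript*

## Abstract

Satisfaction-based probabilistic Hoare logic (PHL) specifies randomized programs by constraints on the probabilities of events. Sun, Su, Bian and Cui gave a completeness theorem for PHL with While-loops in which preconditions of loops are infinite series and the oracle compares such series on all distributions. We prove completeness with finite formulas and an oracle for first-order arithmetic. We work with their integer programs, taking constants to be rational and guards to be quantifier-free.

We first show that no compositional proof system is complete within their finite assertion language, whatever its oracle. We then keep the grammar, but let one reserved logical variable denote an independent geometric random variable. This gives finite weakest preterms and a sound and complete compositional system. If the events of a triple are $\Sigma_k$ formulas, $k\ge1$, its derivation needs only true $\Pi_{k+2}$ sentences, and this level is optimal. Finally, we obtain a system complete relative to the first-order theory of the data over every structure that has a finite signature, has two distinct constants, and is expressive for deterministic programs with counters.

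## 1 Introduction

**Hoare Logic.** A Hoare triple [11] relates the inputs of a program to its outputs. Cook [6] proved that every valid triple about a While-program has a finite derivation from the first-order theory of the data, provided that weakest preconditions are first-order definable. Over the integers, the assertions in such a derivation are finite formulas and the only oracle is first-order arithmetic. Harel [10] obtained a corresponding result for termination.

**Probabilistic Hoare Logic.** In satisfaction-based PHL, which goes back to Ramshaw [19], an assertion is true or false of a distribution of states. Den Hartog and de Vink [7] and Chadha et al. [4] proved completeness results for loop-free programs. Sun, Su, Bian and Cui [23] extended the weakest preterms of [4] to While-loops and stated a completeness theorem for the resulting system. Their preterm for a loop is an infinite series, which their grammar of assertions does not generate. Their loop rule is an axiom containing this series, so the analysis of the loop is left to an oracle for infinitary implications.

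**Different Oracles.** Ellora [2] and Outcome Logic [25] have complete rules for loops, with arbitrary sets of distributions as assertions. For discrete probabilities, the probabilistic dynamic logic of Feldman and Harel [9] is complete relative to first-order analysis, which has the strength of second-order arithmetic.

First-order results are known when inputs are considered one state at a time. Batz et al. [3] gave an expressive language of expectations. Majumdar and Sathiyanarayana [18] gave termination rules that are complete relative to arithmetic. Most recently, Sun, Kulicki and Jiang [22] gave a finite calculus for arithmetically represented expectations and used it to prove relational PHL complete relative to integer arithmetic. Their relational preconditions describe pairs of states. A satisfaction-based triple instead quantifies over uncountably many input distributions, under constraints that may be nonlinear, strict or disjunctive.

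**Our Contribution.** We prove a theorem of Cook's kind for the triples of [23]. Constants are rational and guards are quantifier-free, except in Remark 3.15.

1. No compositional system is complete if all its assertions come from the finite language of [23] (Theorem 2.8). The counterexample uses fair coins and terminates almost surely. In particular, the series of [23] cannot be replaced by finite expressions of that language.
2. A single random logical variable removes the obstacle. The grammar stays the same, and so does the meaning of every triple that does not mention this variable. We give a compositional system that is sound and complete relative to first-order arithmetic (Theorem 3.13).
3. For triples with $\Sigma_k$ events, $k\geq1$, the true $\Pi_{k+2}$ sentences suffice as an oracle. No lower level suffices for any effective system, because validity of these triples is $\Pi_{k+2}$-complete (Theorem 3.14).
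4. Completeness relative to the first-order theory of the data holds over every structure, with a finite signature and two distinct constants, that is expressive for deterministic programs with counters (Theorem 4.4). Among all structures with such a signature, we also characterize those in which the original language has finite preterms (Proposition 4.2).

Several ingredients are known. Arithmetical definability of preexpectations appears in various forms in [3, 18, 22]. Small models are combined with real algebra in [8]. Realizing a probability through its binary digits is a classical sampling device [15]. Our loop rules adapt Hoare's and Harel's rules, along the lines of the upper invariants and indexed lower invariants of expectation-based reasoning [12, 14, 16]. The case distinction in Section 4 follows an idea of Lipton [17]; see also [5].

Section 2 recalls the logic and proves the negative result. Section 3 develops the proof system and determines the oracle it needs. Section 4 treats other data structures, and Section 5 concludes.

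## 2 Probabilistic Hoare Logic with Plain Assertions

### 2.1 Expressions and formulas

We use program variables $X,Y,\dots$, integer logical variables $x,n,\dots$ and real logical variables $\mathfrak x,\dots$. The set of program variables is finite and as large as needed. A *state* $S$ assigns an integer to each program variable. An *interpretation* $I$ assigns values to the logical variables.

A *probabilistic state* $\mu$ is a sub-distribution on states, and $\mu_S$ is the point mass at $S$. For a function $f$ from states to $[0,1]$ we write $\mu(f)=\sum_S\mu(S)f(S)$.

**Definition 2.1 (Formulas).** A *deterministic formula* $\phi$ is a first-order formula over $(\mathbb Z,+,-,\times,<)$ in the program variables and integer logical variables, with only logical variables quantified. *Real expressions* and *probabilistic formulas* are given by
$$r::=a\mid\mathfrak x\mid\mathbb P(\phi)\mid r+r\mid r-r\mid r\times r,\qquad \Phi::=r\ \mathit{rop}\ r\mid\neg\Phi\mid\Phi\wedge\Phi,$$
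where $a\in\mathbb Q$ and $\mathit{rop}\in\{<,\le,=,\ge,>\}$. The formulas that occur under $\mathbb P$ are the *events* of $\Phi$.

We reserve one integer logical variable $\gamma$ for Section 3, and call an expression, formula or triple *plain* if $\gamma$ is not free in it. Everything in this section is plain.

Let $[\phi]^I$ be the indicator function of $\phi$ under $I$. The value of $\mathbb P(\phi)$ at $\mu$ is $\mu([\phi]^I)$. The other symbols have their usual meaning, which defines $\mu\models^I\Phi$. We write $\models\Phi$ if this holds for all $\mu$ and $I$, and we omit $I$ when it is fixed.

### 2.2 Commands

**Definition 2.2 (Commands).** Commands are given by
$$C::=\texttt{skip}\mid X\leftarrow E\mid X\xleftarrow{\$}\{a_1:k_1,\dots,a_l:k_l\}\mid C;C\mid\texttt{if }B\texttt{ then }C\texttt{ else }C\mid\texttt{while }B\texttt{ do }C.$$
Here $E$ is a term and $B$ a quantifier-free formula in the program variables. The $k_i$ are integers and the $a_i$ are nonnegative rationals with sum $1$. Equal weights are omitted.

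Let $\downarrow_B\mu$ be the restriction of $\mu$ to the states satisfying $B$. The semantics is that of [23]:

- $[\![\texttt{skip}]\!]\mu=\mu$ and $[\![X\leftarrow E]\!]\mu=\sum_S\mu(S)\,\mu_{S[X\mapsto[\![E]\!]S]}$;
- $[\![X\xleftarrow{\$}\{a_i:k_i\}_i]\!]\mu=\sum_ia_i[\![X\leftarrow k_i]\!]\mu$;
- $[\![C_1;C_2]\!]\mu=[\![C_2]\!]([\![C_1]\!]\mu)$;
- $[\![\texttt{if }B\texttt{ then }C_1\texttt{ else }C_2]\!]\mu=[\![C_1]\!](\downarrow_B\mu)+[\![C_2]\!](\downarrow_{\neg B}\mu)$;
- $[\![\texttt{while }B\texttt{ do }C]\!]\mu=\sum_{i\ge0}\downarrow_{\neg B}([\![C]\!]\circ\downarrow_B)^i\mu$.

A triple $\{\Phi\}C\{\Psi\}$ is *valid* if $\mu\models^I\Phi$ implies $[\![C]\!]\mu\models^I\Psi$ for all $\mu$ and $I$.

Put $(W_Cf)(S)=([\![C]\!]\mu_S)(f)$. By linearity,
$$([\![C]\!]\mu)(f)=\mu(W_Cf).\tag{1}$$
For a loop $WL=\texttt{while }B\texttt{ do }C$, define the *approximants* of $f$ by
$$f_n=[\neg B]f\quad(n\le0),\qquad f_{n+1}=[\neg B]f+[B]\,W_Cf_n\quad(n\ge0).\tag{2}$$
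For $n\ge0$, the function $f_n$ collects the summands $i\le n$ of the loop semantics. Writing $f_\infty=W_{WL}f$, monotone convergence gives
$$f_n\uparrow f_\infty,\qquad f_\infty=[\neg B]f+[B]\,W_Cf_\infty.\tag{3}$$

**Example 2.3.** Let $G$ be the command
$$X\leftarrow1;\ Z\xleftarrow{\$}\{0,1\};\ \texttt{while }Z=1\texttt{ do }(X\leftarrow X+1;\ Z\xleftarrow{\$}\{0,1\});\ Z\xleftarrow{\$}\{-1,1\};\ X\leftarrow X\times Z.$$
It terminates almost surely. For each $n\ge1$, it gives $X$ each of the values $n$ and $-n$ with probability $2^{-n-1}$.

### 2.3 Small supports

We use two classical tools. The first is Tarski's theorem [24]: every first-order formula over the ordered field of reals is equivalent to a Boolean combination of polynomial inequalities $p>0$. If its constants are rational, such a combination can be computed, with integer coefficients.

The second is the discrete case of Richter's theorem [20], whose proof we include.

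**Lemma 2.4.** Let $f_1,\dots,f_m$ map states to $[0,1]$. For every $\mu$ there is a probabilistic state $\mu'$ supported on at most $m+1$ states such that $\mu'(f_j)=\mu(f_j)$ for all $j$.

*Proof.* Assume $\mu\ne0$. Put $v(S)=(1,f_1(S),\dots,f_m(S))$ and $b=\sum_S\mu(S)v(S)$. Let $V$ be the linear span of the vectors $v(S)$ with $\mu(S)>0$, and let $K$ be the cone of their finite nonnegative combinations. Since $V$ is closed, $b\in V$.

Suppose $b\notin K$. Separation in the finite-dimensional space $V$ gives a nonzero linear functional $\ell$ on $V$ with $\ell(b)\le0$ and $\ell\ge0$ on $K$. All terms of $\ell(b)=\sum_S\mu(S)\ell(v(S))$ are nonnegative, so they all vanish. Then $\ell=0$ on $V$, a contradiction.

Hence $b\in K$. By Carathéodory's theorem for cones, $b$ is a nonnegative combination of at most $m+1$ vectors $v(S)$. Its coefficients define $\mu'$, and the first coordinate shows that $\mu'$ has the same mass as $\mu$. ∎

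### 2.4 Incompleteness of compositional proof systems

**Definition 2.5 (Compositionality).** A proof system for plain triples is *compositional* if the following holds whenever it derives $\{\Phi\}C_1;C_2\{\Psi\}$. There are finitely many valid plain triples $\{\Phi_i\}C_2\{\Psi_i\}$ such that, for every command $C'$, validity of all $\{\Phi_i\}C'\{\Psi_i\}$ implies validity of $\{\Phi\}C_1;C'\{\Psi\}$.

Consider a sound system with finite derivations. Suppose that its rules with a conclusion about $C_1;C_2$ have premises only about $C_1$, $C_2$ or $C_1;C_2$, and stay sound when $C_2$ is replaced by another command. Such a system is compositional, by induction on derivations. This covers sequencing together with consequence, conjunction, disjunction and elimination of logical variables. The loop rules and the oracle are not restricted.

Let $D$ be the command
$$\begin{aligned}&\texttt{if }X>0\texttt{ then }\big(\\&\quad Y\leftarrow1;\ Z\leftarrow X;\ \texttt{while }Z>0\texttt{ do }(Y\leftarrow Y\times Z;\ Z\leftarrow Z-1);\\&\quad\texttt{while }Y>0\texttt{ do }(Z\xleftarrow{\$}\{0,1\};\ X\leftarrow X\times Z;\ Y\leftarrow Y-1);\ Z\leftarrow0\\&\big)\texttt{ else skip}.\end{aligned}$$
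A positive value $n$ of $X$ survives with probability $e(n)=2^{-n!}$ and is otherwise replaced by $0$.

If $S(X)>0$, put $S^+=S[Y\mapsto0,Z\mapsto0]$ and $S^-=S^+[X\mapsto0]$. Otherwise put $S^+=S^-=S$. With $n(S)=\max(S(X),1)$, we have
$$[\![D]\!]\mu_S=e(n(S))\,\mu_{S^+}+(1-e(n(S)))\,\mu_{S^-}.\tag{4}$$

For $N\ge1$, obtain $D_N$ by inserting $\texttt{if }X=N\texttt{ then }Y\leftarrow Y+1\texttt{ else skip}$ between the two loops. It satisfies (4) with $e_N$ in place of $e$, where $e_N(N)=e(N)/2$ and $e_N(n)=e(n)$ for $n\ne N$. We show that a fixed valid triple cannot detect this change when $N$ is large.

**Lemma 2.6.** For every real polynomial $p$ in $d$ variables there is $N_0$ such that, for all $N\ge N_0$ and all $n_1,\dots,n_d\ge1$, the numbers $p(e(n_1),\dots,e(n_d))$ and $p(e_N(n_1),\dots,e_N(n_d))$ have the same sign in $\{-,0,+\}$.

*Proof.* We use induction on $d$. The cases $d=0$ and $p=0$ are trivial. Let $\delta$ be the degree of $p$.

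First consider pairwise distinct $n_i$. There are finitely many orderings, so we may assume $n_1<\dots<n_d$. Let $y$ be either of the two argument vectors. Then $2^{-n_i!-1}\le y_i\le2^{-n_i!}$.

Order the exponent vectors of $p$ lexicographically, comparing last coordinates first, and let $\alpha$ be the least one. If $\beta$ is another, and $j$ is the last coordinate where they differ, then $\beta_j>\alpha_j$ and
$$\frac{y^\beta}{y^\alpha}\le y_j\prod_{i<j}y_i^{-\alpha_i}\le2^{-n_j!+\delta((n_j-1)!+1)}.$$
This bound tends to $0$ as $n_j\to\infty$. So there is $M$, independent of $N$, such that both numbers have the sign of the coefficient of $y^\alpha$ whenever all $n_i\ge M$.

Every remaining tuple has $n_i=n_j$ for some $i\ne j$, or $n_i<M$ for some $i$. In the first case, identify the two variables. In the second, substitute $e(n_i)$ for the $i$th variable; this equals $e_N(n_i)$ if $N\ge M$. These operations produce finitely many polynomials in $d-1$ variables. Let $N_0$ be the maximum of $M$ and their thresholds. ∎

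**Lemma 2.7.** If a plain triple $\{\Phi\}D\{\Psi\}$ is valid, then $\{\Phi\}D_N\{\Psi\}$ is valid for all sufficiently large $N$. This holds even if $\Phi$ and $\Psi$ contain arbitrary real constants.

*Proof.* Let $\phi_1,\dots,\phi_a$ be the events of $\Phi$, let $\psi_1,\dots,\psi_b$ be those of $\Psi$, and put $d=a+b+1$. The *pattern* of $(I,S_1,\dots,S_d)$ is the list of truth values of all $\phi_j$ at all $S_i$ and of all $\psi_j$ at all $S_i^\pm$. There are finitely many patterns.

For a pattern $\tau$, consider the substitution
$$\mathbb P(\phi_j)\mapsto\sum_iw_i[\phi_j](S_i),\qquad\mathbb P(\psi_j)\mapsto\sum_iw_i\big(y_i[\psi_j](S_i^+)+(1-y_i)[\psi_j](S_i^-)\big),$$
with the indicators read from $\tau$. Let $R_\tau$ be the set of $y\in\mathbb R^d$ for which this substitution makes $\Phi$ true and $\Psi$ false, for some values of the real variables and some $w_i\ge0$ with $\sum_iw_i\le1$.

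By Tarski's theorem, membership in the sets $R_\tau$ is determined by the signs of finitely many polynomials. Let $N$ exceed their thresholds from Lemma 2.6.

Suppose that $\mu$ and $I$ refute $\{\Phi\}D_N\{\Psi\}$. Apply Lemma 2.4 to the functions $[\phi_j]$ and $W_{D_N}[\psi_j]$. By (1), we may then assume that $\mu=\sum_{i\le d}w_i\mu_{S_i}$. For the pattern $\tau$ of $(I,S_1,\dots,S_d)$, this gives $(e_N(n(S_i)))_i\in R_\tau$. Hence $(e(n(S_i)))_i\in R_\tau$.

By (4), the same states and integer parameters, with new weights and new values of the real variables, refute $\{\Phi\}D\{\Psi\}$. This is a contradiction. ∎

**Theorem 2.8 (Incompleteness).** Let $C_0$ be $G;\,D;\,X\leftarrow0-X$. The triple
$$\{\mathbb P(\top)=1\}\ C_0;D\ \{\mathbb P(X>0)=\mathbb P(X<0)\}$$
is valid, but no compositional proof system for plain triples derives it. Moreover, no plain formula expresses the weakest precondition of its postcondition with respect to $D$.

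*Proof.* Start from any distribution of mass $1$. After $C_0$, for each $n\ge1$, the variable $X$ equals $n$ with probability $2^{-n-1}$ and $-n$ with probability $2^{-n-1}e(n)$. Running $D$ makes both sides of the postcondition equal to $\sum_n2^{-n-1}e(n)$, so the triple is valid. Running $D_N$ instead lowers the left side by $2^{-N-2}e(N)$, so the triple for $C_0;D_N$ is invalid for every $N$.

By Lemma 2.7, any finitely many valid plain triples about $D$ also hold for some $D_N$. A compositional system therefore cannot derive the triple.

Finally, suppose that a plain formula $\Theta$ were the weakest precondition of the postcondition $\Psi$. Then $\{\mathbb P(\top)=1\}C_0\{\Theta\}$ and $\{\Theta\}D\{\Psi\}$ would be valid. By Lemma 2.7, the triple for $C_0;D_N$ would be valid for large $N$, which it is not. ∎

The loop clause of the preterm calculus in [23] also needs a normalization. As printed, it gives $\mathbb P(\top)\times\mathbb P(\top)$ for $\texttt{while }\bot\texttt{ do skip}$ and $\mathbb P(\top)$. That slip can be repaired using (2) and (3), but by Theorem 2.8 no repair gives finite plain preterms in general. We do not use that calculus below.

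## 3 Probabilistic Hoare Logic with a Random Logical Variable

One could enlarge the language by allowing integer quantifiers outside $\mathbb P$. The oracle would then cease to be arithmetical; compare [1]. Indeed, for a computable tree with root $0$, the formula
$$\mathbb P(X=0)>0\ \wedge\ \forall x\,\big(\mathbb P(X=x)>0\to\mathbb P(X\text{ is a child of }x)>0\big)$$
is satisfiable exactly when the tree has an infinite branch, and this property of trees is $\Sigma^1_1$-complete. We therefore keep the grammar of Definition 2.1.

### 3.1 Weights and weakest preterms

**Definition 3.1 (Weight).** The *weight* of a deterministic formula $\phi$ is
$$|\phi|^I(S)=\sum_{g\ge1}2^{-g}\,[\phi]^{I[\gamma\mapsto g]}(S).$$
From now on, the value of $\mathbb P(\phi)$ at $\mu$ is $\mu(|\phi|^I)$.

Thus $\gamma$ behaves as an auxiliary geometric random variable, independent of the state and never touched by a command. For plain $\phi$ we have $|\phi|=[\phi]$, so plain triples keep their meaning. For a deterministic formula, $\models\phi$ still means truth for all values of all variables, including $\gamma$.

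Let $k\ge1$. We count a formula as $\Sigma_k$ if its prenex form is, so every deterministic formula is $\Sigma_k$ for some $k$. We use the following standard facts [21], both of which are effective.

- The $\Sigma_k$ relations include the decidable ones and are closed under $\wedge$, $\vee$, $\exists$ and bounded $\forall$.
- A relation is $\Sigma_{k+1}$ if and only if it is computably enumerable in the Turing jump $\emptyset^{(k)}$ (Post's theorem).

Let $\mathcal B_k$ be the closure of the $\Sigma_k$ formulas under Boolean connectives and bounded quantifiers $\exists j\,(0\le j<2^s\wedge\cdots)$. Here $s$ is a term not containing $j$, and the bound is expressed by a fixed arithmetical formula that is false for $s<0$. This class is closed under substitution of terms. Truth of its formulas is uniformly decidable in $\emptyset^{(k)}$.

**Definition 3.2.** A *$\Sigma_k$ function* is a function $f(S,\bar z)\in[0,1]$, given together with a $\Sigma_k$ formula defining the relation $q<f(S,\bar z)$ for coded rationals $q$. Its parameters $\bar z$ are integer logical variables other than $\gamma$.

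The weight of a $\Sigma_k$ formula $\psi$ is a $\Sigma_k$ function. Indeed, $q<|\psi|$ holds exactly when some finite set $F$ of positive integers satisfies $q<\sum_{g\in F}2^{-g}$ and $\psi$ holds at $\gamma=g$ for every $g\in F$.

The next lemma is a version of the definability results of [3, 18, 22] that keeps track of the level.

**Lemma 3.3.** If $f$ is a $\Sigma_k$ function, then so is $W_Cf$. For a loop, so is the family $f_n$ of (2), with $n$ as a new parameter. The defining formulas can be computed.

*Proof.* A *path* of $C$ is a finite unfolding of $C$ that chooses a branch at each conditional, a number of rounds at each loop, and an alternative at each random assignment. It determines a sequence of tests and deterministic assignments.

Let $\pi(h)$ be the product of the probabilities of the alternatives chosen by the path $h$. Let $h(S)$ be the result of executing $h$ from $S$, undefined if a test fails. Induction on $C$ gives
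$$(W_Cf)(S)=\sum_{h:\ h(S)\text{ defined}}\pi(h)f(h(S)).$$
Hence $q<(W_Cf)(S)$ holds exactly when there are $l\ge0$, distinct paths $h_1,\dots,h_l$ and rationals $q_1,\dots,q_l$ such that
$$q<\sum_i\pi(h_i)q_i\quad\text{and}\quad\forall i\in\{1,\dots,l\}\ \exists S'\,\big(h_i(S)=S'\wedge q_i<f(S')\big).\tag{5}$$
The two lists can be coded by one integer, and the relation $h(S)=S'$ is decidable. So this condition is $\Sigma_k$.

For $f_n$, add the decidable requirement that each $h_i$ has at most $\max(n,0)$ rounds of the outer loop. ∎

We now turn a function back into an event. For $v\in[0,1]$ and $g\ge0$, let $c_g(v)$ be the number of integers $j\ge1$ with $j<2^gv$. For $g\ge1$, the *$g$th digit* of $v$ is $c_g(v)\bmod2$. For a $\Sigma_k$ function $f$, define the $\mathcal B_k$ formula
$$\mathrm{dig}(f)\ :=\ \gamma>0\wedge\exists j\Big(0\le j<2^\gamma\wedge\frac{2j+1}{2^\gamma}<f\wedge\neg\Big(\frac{2j+2}{2^\gamma}<f\Big)\Big).$$
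It says that $\gamma>0$ and the $\gamma$th digit of $f$ is $1$.

**Lemma 3.4.** (a) $|\mathrm{dig}(f)|=f$. (b) If $v_n\uparrow v$ in $[0,1]$, then for every $t$ the first $t$ digits of $v_n$ and $v$ agree for all large $n$.

*Proof.* (a) All digits of $0$ are zero. For $v>0$ we have $c_0(v)=0$ and $c_g(v)<2^gv\le c_g(v)+1$. It follows that $c_{g+1}(v)-2c_g(v)\in\{0,1\}$, so this difference is the $(g+1)$st digit. The first $t$ digits, weighted by $2^{-g}$, therefore sum to $2^{-t}c_t(v)$, which tends to $v$.

(b) Each of the finitely many true inequalities $j<2^gv$ with $j\ge1$ and $g\le t$ eventually holds for $v_n$. No other such inequality holds for $v_n$, since $v_n\le v$. ∎

**Definition 3.5 (Weakest preterm and precondition).** Put
$$pt(C,\mathbb P(\psi))=\mathbb P(\mathrm{dig}(W_C|\psi|)).$$
The formula $WP(C,\Psi)$ is obtained from $\Psi$ by replacing each term $\mathbb P(\psi)$ with its preterm.

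The preterm of a probability is thus a single probability, even for nested loops. Equation (1) and Lemma 3.4(a) give the following.

**Corollary 3.6.** $\mu\models^IWP(C,\Psi)$ if and only if $[\![C]\!]\mu\models^I\Psi$.

### 3.2 Reducing validity to arithmetic

Validity of a probabilistic formula involves quantifiers over distributions and over real numbers. Both kinds can be eliminated.

**Lemma 3.7.** From $k$ and a probabilistic formula $\Phi$ with events in $\mathcal B_k$, one can compute a $\Pi_{k+2}$ sentence of arithmetic that is true if and only if $\models\Phi$.

*Proof.* Let $\phi_1,\dots,\phi_m$ be the events, and put $d=m+1$. For $y=(y_{ij})\in\mathbb R^{d\times m}$, replace each $\mathbb P(\phi_j)$ in $\Phi$ by $\sum_iw_iy_{ij}$. Let $\rho(y)$ say that the result holds for all values of the real logical variables and all $w_1,\dots,w_d\ge0$ with $\sum_iw_i\le1$.

By Lemma 2.4, $\models\Phi$ holds if and only if
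$$\rho\big((|\phi_j|^I(S_i))_{i,j}\big)\quad\text{for all }S_1,\dots,S_d\text{ and all }I.\tag{6}$$
Only finitely many integers are quantified in (6). By Tarski's theorem, we can compute an equivalent of $\rho$ that is a Boolean combination of conditions $p(y)>0$ with $p\in\mathbb Z[y]$.

Let $y$ be the matrix in (6), and obtain $y^{(t)}$ by keeping only the summands $g\le t$ of each weight. This rational matrix is computable in $\emptyset^{(k)}$, lies in the unit cube, and is within $2^{-t}$ of $y$ in the maximum norm. From $p$ we can compute an integer Lipschitz constant $L$ for $p$ on that cube. Then
$$p(y)>0\iff\exists t\ge1\ \ p(y^{(t)})>L\,2^{-t}.\tag{7}$$
So each condition $p(y)>0$ is computably enumerable in $\emptyset^{(k)}$, and $\rho(y)$ is decidable in $\emptyset^{(k+1)}$, uniformly in the integers quantified in (6). By Post's theorem, (6) is effectively $\Pi_{k+2}$. ∎

### 3.3 Proof system

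In the following rules, $\bowtie$ stands for $\le$ or $\ge$, and $WL$ stands for $\texttt{while }B\texttt{ do }C$.

**Definition 3.8 (Proof system PHL$_\gamma$).** The axioms are:

- (SKIP) $\{\Phi\}\,\texttt{skip}\,\{\Phi\}$.
- (AS) $\{\Phi[X/E]\}\,X\leftarrow E\,\{\Phi\}$.
- (PAS) $\{\Phi'\}\,X\xleftarrow{\$}\{a_i:k_i\}_i\,\{\Phi\}$, where $\Phi'$ replaces every $\mathbb P(\phi)$ in $\Phi$ by $\sum_ia_i\mathbb P(\phi[X/k_i])$.

The rules are:

$$\text{(SEQ)}\quad\frac{\{\Phi\}C_1\{\Theta\}\qquad\{\Theta\}C_2\{\Psi\}}{\{\Phi\}C_1;C_2\{\Psi\}}$$

$$\text{(CONS)}\quad\frac{\models\Phi'\to\Phi\qquad\{\Phi\}C\{\Psi\}\qquad\models\Psi\to\Psi'}{\{\Phi'\}C\{\Psi'\}}$$

$$\text{(IF)}\quad\frac{\begin{array}{c}\{\mathbb P(\neg B)=0\wedge\mathbb P(\phi)\bowtie\mathfrak x\}\,C_1\,\{\mathbb P(\psi)\bowtie\mathfrak x\}\\ \{\mathbb P(B)=0\wedge\mathbb P(\phi)\bowtie\mathfrak x\}\,C_2\,\{\mathbb P(\psi)\bowtie\mathfrak x\}\end{array}}{\{\mathbb P(\phi)\bowtie\mathfrak x\}\,\texttt{if }B\texttt{ then }C_1\texttt{ else }C_2\,\{\mathbb P(\psi)\bowtie\mathfrak x\}}$$

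$$\text{(INV)}\quad\frac{\{\mathbb P(\neg B)=0\wedge\mathbb P(\phi)\le\mathfrak x\}\,C\,\{\mathbb P(\phi)\le\mathfrak x\}}{\{\mathbb P(\phi)\le\mathfrak x\}\,WL\,\{\mathbb P(\phi)\le\mathfrak x\wedge\mathbb P(B)=0\}}$$

$$\text{(CONV)}\quad\frac{\begin{array}{c}\{\mathbb P(\neg B)=0\wedge\mathbb P(\theta[n/n+1])\ge\mathfrak x\}\,C\,\{\mathbb P(\theta)\ge\mathfrak x\}\\ \models\theta\to\big((B\wedge n>0)\vee(\neg B\wedge\phi)\big)\\ \models\forall t\,\exists n\,\forall\gamma\,\big((0<\gamma\le t\wedge\phi)\to\theta\big)\end{array}}{\{\mathbb P(\phi)\ge\mathfrak x\}\,WL\,\{\mathbb P(\phi)\ge\mathfrak x\wedge\mathbb P(B)=0\}}$$

$$\text{(TERM)}\quad\frac{\{\mathbb P(\phi_j)\bowtie\mathfrak x\}\,C\,\{\mathbb P(\psi_j)\bowtie\mathfrak x\}\quad\text{for }1\le j\le m\text{ and both choices of }\bowtie}{\{\Psi[\psi_1/\phi_1,\dots,\psi_m/\phi_m]\}\,C\,\{\Psi\}}$$

In (CONV), the variables $n,t,\gamma$ are distinct, $n$ is not free in $\phi$, and $t$ is free in neither $\phi$ nor $\theta$. In (TERM), $\psi_1,\dots,\psi_m$ are all the events of $\Psi$.

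For plain $\phi$ and $\mathfrak x=0$, rule (INV) reads as Hoare's rule with invariant $\neg\phi$. Rule (CONV) is a counterpart of Harel's convergence rule, with $n$ bounding the number of remaining rounds. Neither rule assumes termination, and no side condition refers to the semantics of a command.

**Example 3.9.** Consider the loop
$$\texttt{while }X>0\texttt{ do }(Z\xleftarrow{\$}\{0,1\};\ Y\leftarrow Y\times Z;\ X\leftarrow X-1)$$
and let $\phi$ be $Y\ne0\wedge\gamma>X$. Through the body, (AS) and (PAS) turn $\mathbb P(\phi)$ into a term equal to $\frac12\mathbb P(Y\ne0\wedge\gamma>X-1)$. This equals $\mathbb P(\phi)$ when $\mathbb P(X\le0)=0$. So (INV) applies, and (CONV) applies with $\theta=\phi\wedge X\le n$.

On exit, $\mathbb P(\phi)=\mathbb P(Y\ne0)$. Rules (CONS) and (TERM) therefore give
$$\{\mathbb P(Y\ne0\wedge\gamma>X)=\mathfrak x\}\ WL\ \{\mathbb P(Y\ne0)=\mathfrak x\}.$$

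**Theorem 3.10 (Soundness).** Every triple derivable in PHL$_\gamma$ is valid.

*Proof.* The triple $\{\mathbb P(\phi)\bowtie\mathfrak x\}C\{\mathbb P(\psi)\bowtie\mathfrak x\}$ is valid if and only if $W_C|\psi|\bowtie|\phi|$ at every state, under every interpretation. For necessity take $\mu=\mu_S$ and $\mathfrak x=|\phi|(S)$. Sufficiency follows from (1). Adding $\mathbb P(\neg B)=0$ to the precondition restricts the inequality to the states satisfying $B$.

- (SKIP), (SEQ) and (CONS) are immediate.
- (AS) and (PAS) follow from (1), because $W_C|\phi|$ is $|\phi[X/E]|$ and $\sum_ia_i|\phi[X/k_i]|$, respectively.
- (IF) The premises give the required inequality on $B$ and on $\neg B$.
- (TERM) The premises give $W_C|\psi_j|=|\phi_j|$ for every $j$. Apply (1).
- (INV) Put $f=|\phi|$. The premise gives $[\neg B]f+[B]W_Cf\le f$. By (2) and induction, $f_n\le f$ for all $n$, so $f_\infty\le f$. The output of a loop always satisfies $\mathbb P(B)=0$.
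- (CONV) Fix $I$, and put $f=|\phi|^I$ and $u_i=|\theta|^{I[n\mapsto i]}$. We claim that $u_i\le f_\infty$ for all $i\in\mathbb Z$. The first side condition gives $u_i\le f=f_\infty$ on $\neg B$, and $u_i=0$ on $B$ when $i\le0$. For $i\ge0$, the premise, induction and (3) give
$$u_{i+1}\le W_Cu_i\le W_Cf_\infty=f_\infty\quad\text{on }B.$$
This proves the claim. By the second side condition, for every $S$ and $t\ge1$ there is $i$ with $f(S)-2^{-t}\le u_i(S)$. Hence $f\le f_\infty$, as required. ∎

**Lemma 3.11.** For every $\Sigma_k$ function $f$, command $C$ and choice of $\bowtie$, one can compute a derivation of
$$\{\mathbb P(\mathrm{dig}(W_Cf))\bowtie\mathfrak x\}\ C\ \{\mathbb P(\mathrm{dig}(f))\bowtie\mathfrak x\}.$$
It has $O(|C|)$ rule applications, and all its events belong to $\mathcal B_k$.

*Proof.* We use induction on $C$, for all $f$ at once. All functions below are $\Sigma_k$ functions by Lemma 3.3. By Lemma 3.4(a), the value of $\mathbb P(\mathrm{dig}(g))$ is $\mu(g)$ for every such function $g$. This justifies the uses of (CONS).

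- For $\texttt{skip}$ and the two assignments, use the corresponding axiom and (CONS).
- For $C_1;C_2$, apply the induction hypothesis to $(C_2,f)$ and $(C_1,W_{C_2}f)$. Then use (SEQ) and (CONS).
- For a conditional, $W_Cf$ equals $W_{C_1}f$ on $B$ and $W_{C_2}f$ on $\neg B$. The induction hypotheses and (CONS) give the two premises of (IF).
- For a loop with body $C'$ and $\bowtie$ equal to $\le$, let $\phi=\mathrm{dig}(f_\infty)$. Apply the induction hypothesis to $(C',f_\infty)$. Since $f_\infty=W_{C'}f_\infty$ on $B$, rule (CONS) gives the premise of (INV). Since $f_\infty=f$ on $\neg B$, the postcondition of (INV) implies $\mathbb P(\mathrm{dig}(f))\le\mathfrak x$.
- For the same loop and $\bowtie$ equal to $\ge$, keep $\phi$, choose fresh variables $n,t$, and let $\theta=\mathrm{dig}(f_n)$. Apply the induction hypothesis once, to $C'$ and the family $f_n$ with parameter $n$. By (2), $f_{n+1}\le W_{C'}f_n$ on $B$ for every integer $n$. So (CONS) gives the triple required by (CONV).

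  On $B$, the function $f_n$ vanishes for $n\le0$, so $\theta$ is false there. On $\neg B$, we have $f_n=f_\infty$, so $\theta$ and $\phi$ agree there. This proves the first side condition. The second follows from $f_n\uparrow f_\infty$ and Lemma 3.4(b). Apply (CONV), and finish with (CONS) as in the previous case.

Each case uses the induction hypothesis once for each immediate subcommand and adds a bounded number of rule applications. ∎

**Lemma 3.12.** Each side condition of a rule instance whose events belong to $\mathcal B_k$ can be effectively translated into an equivalent $\Pi_{k+2}$ sentence.

*Proof.* For (CONS), use Lemma 3.7. The first side condition of (CONV) is the universal closure of a relation decidable in $\emptyset^{(k)}$. In the second, the quantifier over $\gamma$ is bounded, so the condition is a $\forall\exists$ statement about such a relation. Both are $\Pi_{k+2}$ by Post's theorem. ∎

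We call a derivation *relative to* a set of sentences if the translations of all its side conditions belong to that set.

**Theorem 3.13 (Completeness relative to arithmetic).** A triple $\{\Phi\}C\{\Psi\}$, with rational constants and quantifier-free guards, is valid if and only if it has a finite derivation in PHL$_\gamma$ relative to the first-order theory of the integers.

If the triple is valid and its events are $\Sigma_k$, $k\ge1$, then a derivation relative to the true $\Pi_{k+2}$ sentences can be computed from it without any oracle. This derivation has $O(1+m|C|)$ rule applications, where $m$ is the number of events of $\Psi$.

*Proof.* Derivable triples are valid by Theorem 3.10. Conversely, let the triple be valid and have $\Sigma_k$ events. For each event $\psi_j$ of $\Psi$, apply Lemma 3.11 to $f=|\psi_j|$, with both choices of $\bowtie$. Rule (CONS) replaces $\mathrm{dig}(|\psi_j|)$ by $\psi_j$ in the postconditions, since these formulas have the same weight.

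Now (TERM) gives $\{WP(C,\Psi)\}C\{\Psi\}$. By Corollary 3.6, $\models\Phi\to WP(C,\Psi)$, so one more use of (CONS) finishes the derivation. All its events belong to $\mathcal B_k$, and Lemma 3.12 applies. ∎

The oracle cannot be taken from a lower level. For comparison, almost-sure termination is only $\Pi_2$-complete [13].

**Theorem 3.14 (Optimality).** For every $k\ge1$, the valid plain triples with $\Sigma_k$ events form a $\Pi_{k+2}$-complete set. For $k=1$, hardness holds already for triples of the form $\{\mathbb P(\top)=1\}C\{\mathbb P(\top)<1\}$. Consequently, no sound system whose derivations can be checked with an oracle for $\Pi_{k+1}$ truth derives all valid plain triples with $\Sigma_k$ events.

*Proof.* For the upper bound, apply Lemma 3.7 to $\Phi\to WP(C,\Psi)$.

Every $\Pi_{k+2}$ set has the form $A=\{x:\forall u\,\exists v\ge1\ \neg\sigma(x,u,v)\}$ with $\sigma$ a $\Sigma_k$ formula. The command $G$ of Example 2.3 terminates almost surely, and the possible final values of $X$ are exactly the nonzero integers. Hence, with $u$ a free logical variable,
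$$\{\mathbb P(\top)=1\}\ G\ \{\mathbb P(X<0\vee\sigma(x,u,X))<1\}$$
is valid exactly when $x\in A$.

For $k=1$, we can compute a deterministic command $H_x$ that halts exactly on the states satisfying $X<0\vee\sigma(x,Y,X)$. The command $G$ leaves $Y$ unchanged. So $G;H_x$ terminates with probability less than $1$ from every state if and only if $x\in A$. This is equivalent to validity of $\{\mathbb P(\top)=1\}G;H_x\{\mathbb P(\top)<1\}$.

Finally, the theorems of a system as in the statement form a $\Sigma_{k+2}$ set, and no $\Pi_{k+2}$-complete set is $\Sigma_{k+2}$. ∎

**Remark 3.15.** The syntax of [23] also admits quantified guards and arbitrary real constants. With quantified guards, the relation $h(S)=S'$ for a fixed command is still arithmetical. So completeness relative to arithmetic holds by the same proof, although the level then depends on the guards too.

For finitely many irrational constants, add a predicate for the rational cut of each to the deterministic formulas. The inequality involving $\pi$ in (5) is then computably enumerable in these cuts. In Lemma 3.7, treat the constants as further coordinates of $y$, approximated from their cuts, and enlarge the cube to contain them. This gives completeness relative to arithmetic with the added predicates.

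## 4 Probabilistic Hoare Logic over Expressive Structures

### 4.1 Expressive and bounded structures

Let $\mathcal A$ be a structure with universe $A$, a finite signature including equality, and two constants with distinct values. Expressions, guards and events are now taken over $\mathcal A$, and a random assignment chooses among finitely many terms with rational probabilities. Probabilistic states have countable support. Equations (1)–(3) and Lemma 2.4 hold unchanged.

A *counter program* is a deterministic While-program with variables over $A$ and additional integer variables, initially $0$. No operation mixes the two sorts.

For a finite set $F$ of deterministic assignments and a word $w$ over $F$, let $w(S)$ be the result of executing $w$ from $S$. The *$F$-orbit* of $S$ is the set of all states $w(S)$.

**Definition 4.1.** The structure $\mathcal A$ is *expressive* if the halting set of every counter program is first-order definable in $\mathcal A$ without parameters. It is *bounded* if, for every finite set $F$ of assignments, the sizes of the $F$-orbits have a finite upper bound.

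Expressiveness here is Cook's condition for counter programs, and it makes no reference to probability. It holds for finite structures, for the integers, and for structures in which the natural numbers and a coding of finite sequences are definable.

### 4.2 Completeness

We first determine where the approach through plain preterms works with finite formulas.

**Proposition 4.2.** The following are equivalent.

1. The structure $\mathcal A$ is bounded.
2. For every command $C$ and plain event $\psi$, there is a plain real expression whose value at $\mu$ equals that of $\mathbb P(\psi)$ at $[\![C]\!]\mu$, for all $\mu$ and $I$.

If they hold, such an expression can be computed with an oracle for $\mathrm{Th}(\mathcal A)$.

*Proof.* Assume that $\mathcal A$ is bounded. Let $F$ consist of the assignments of $C$, including the alternatives of its random assignments. Write $w(\bar X)$ for the tuple of terms describing the effect of a word $w$ on the program variables.

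By boundedness, there is $b\ge1$ such that, at every state, each word of length $b$ has the same result as some shorter word. For fixed $b$ this is a first-order sentence, so the oracle finds such a $b$. Every element of the orbit of $S$ is then $w(S)$ for some $w$ with $|w|<b$.

Let the *type* $\tau$ of $S$ be the conjunction recording the truth values of all formulas $w(\bar X)=w'(\bar X)$ and $B[\bar X/w(\bar X)]$, where $|w|,|w'|\le b$ and $B$ is a guard of $C$. There are finitely many such conjunctions, and the oracle tells us which are realized.

The execution of $C$ from $S$ is a finite Markov chain on pairs of a control point and an element of the orbit. Its rational transition matrix is determined by $\tau$. Computing its absorption probabilities gives rationals $q_{\tau,w}$ such that $[\![C]\!]\mu_S=\sum_{|w|<b}q_{\tau,w}\,\mu_{w(S)}$ for every $S$ of type $\tau$. The required expression is
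$$\sum_{\tau}\sum_{|w|<b}q_{\tau,w}\,\mathbb P\big(\tau\wedge\psi[\bar X/w(\bar X)]\big).$$

Conversely, suppose that a set $F$ over variables $\bar X$ has orbits of unbounded size. Let $C$ toss a fair coin until the first tail. After each head it applies a randomly chosen member of $F$, each with positive probability. This can be programmed with a fresh variable and the two constants.

Let $\psi$ be $\bar X=\bar Y$, for fresh program variables $\bar Y$. Let $p(S,S')$ be the final probability of $\psi$ when $\bar X$ and $\bar Y$ initially hold $S$ and $S'$. For fixed $S$, these numbers are positive on the orbit of $S$ and sum to at most $1$. So $p$ takes arbitrarily small positive values. But under a fixed $I$, a plain real expression takes only finitely many values on point masses. Hence condition 2 fails. ∎

In the unbounded case, the orbits supply the integers that PHL$_\gamma$ needs. This adapts Lipton's construction [17].

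**Lemma 4.3.** Suppose that $\mathcal A$ is expressive and not bounded. Then it has an expansion $\mathcal A^+$, with the ordered ring $\mathbb Z$ as a second sort, such that:

1. $\mathrm{Th}(\mathcal A^+)$ is many-one reducible to $\mathrm{Th}(\mathcal A)$;
2. for every command $C$, the relation "$h$ codes a path of $C$ and $h(S)=S'$" is definable in $\mathcal A^+$.

*Proof.* Choose $F$, over $l$ variables, with orbits of unbounded size. For $S\in A^l$, list the distinct states $w(S)$ in order of first appearance, as $w$ runs through the words in length-lexicographic order. Fix a computable bijection $\iota:\mathbb N\to\mathbb Z$. If $S'$ has position $i$ in this list, counting from $0$, put $\nu(S,S')=\iota(i)$.

Since the orbit sizes are unbounded, $\nu$ is a partial map from $A^{2l}$ onto $\mathbb Z$. Let $\mathcal A^+$ consist of $\mathcal A$, $\mathbb Z$ and the graph of $\nu$.

A counter program computes $\nu$. It stores words as integers and evaluates them on copies of $S$. It tests whether a state is new by re-evaluating the earlier words, and counts new states until it meets $S'$. It diverges exactly when $\nu(S,S')$ is undefined.

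Let $R\subseteq A^a\times\mathbb Z^b$ be the halting set of a counter program that is also given integer inputs. Pull $R$ back along $\nu$ in each integer argument. The result is the halting set of an ordinary counter program, which first computes these inputs. It is therefore definable in $\mathcal A$.

This applies to $\mathbb Z$ itself, to its equality, order and ring operations, and to the graph of $\nu$. Replacing each integer variable by a $2l$-tuple ranging over the domain of $\nu$ thus translates sentences of $\mathcal A^+$ effectively into equivalent sentences of $\mathcal A$. This proves the first claim.

It also applies to the path relation, since a counter program can check and execute a coded path of $C$. As $\nu$ is onto, this relation is the image under $\nu$ of its definable pullback. This proves the second claim. ∎

**Theorem 4.4 (Completeness over expressive structures).** Let $\mathcal A$ have a finite signature and two distinct constants, and be expressive for counter programs. There is a sound proof system whose finite derivations can be checked with an oracle for $\mathrm{Th}(\mathcal A)$ and which derives every valid plain triple over $\mathcal A$. If $\mathcal A$ is bounded, it uses only plain assertions. Otherwise it is PHL$_\gamma$ with events over $\mathcal A^+$.

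*Proof.* Suppose that $\mathcal A$ is bounded. Define $WP(C,\Psi)$ from the preterms of Proposition 4.2. Following the pattern of [23], take the axioms $\{WP(C,\Psi)\}C\{\Psi\}$ together with (CONS). This system is sound and complete, and its axioms can be recognized with the oracle.

For plain events, the matrix in (6) has entries in $\{0,1\}$. Tarski's theorem decides $\rho$ on each of the finitely many such matrices. So (6) translates effectively into a first-order sentence over $\mathcal A$, and the oracle checks the side conditions.

Now suppose that $\mathcal A$ is not bounded. Use PHL$_\gamma$ with events over $\mathcal A^+$, where $\gamma,n,t$ have integer sort. The proofs of Lemma 3.4 and Theorem 3.10 do not depend on the data. In the completeness argument, read "definable in $\mathcal A^+$" for $\Sigma_k$ and $\mathcal B_k$.

Formula (5) codes only lists of integers, and its states $S'$ are quantified one at a time. By Lemma 4.3(2), it therefore proves the definability claims of Lemma 3.3 over $\mathcal A^+$. The constructions of Lemma 3.11 and Theorem 3.13 then give a derivation of every valid triple.

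It remains to check side conditions. Those of (CONV) are already first-order over $\mathcal A^+$. For (CONS), each entry of $y^{(t)}$ is definable in $\mathcal A^+$, by quantifying over an integer whose bits record the first $t$ truth values of the event. So (6) and (7) effectively produce a sentence over $\mathcal A^+$. Lemma 4.3(1) reduces all these sentences to $\mathrm{Th}(\mathcal A)$. ∎

## 5 Conclusions and Future Work

Over the integers, finitely many plain triples cannot always describe a probabilistic command precisely enough for it to be composed with another. One independent geometric variable supplies the missing expressive power. With it, satisfaction-based PHL has finite weakest preterms, compositional loop rules, and a completeness theorem relative to the optimal level of first-order arithmetic. Relative completeness extends to the structures of Section 4 that are expressive for counter programs.

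We do not know whether the hypothesis of Theorem 4.4 can be replaced by definability of the weakest preconditions of deterministic assertions under probabilistic commands. It would also be useful to determine which other laws for $\gamma$ give finite weakest preterms.
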